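# HOW MANY SHARED-PREFIX ROLLOUTS OVERRULE A WRONG MAJORITY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Voting over independent candidates converges to a model's most frequent answer, which can be wrong even when every single token is probably right. We ask how much sampling recovers the right answer when candidates may share prefixes, only final answers are compared, and no verifier is available. We assume that the model is *competent*: from every sound prefix, the next token stays sound with probability at least $1-\eta>1/2$, and along every sound candidate these probabilities multiply to at least $\mu$. The risky positions are unknown and may differ between candidates, and behavior after a slip is arbitrary. **For fixed, known $\eta$ and $\mu$, the worst-case number of rollouts needed on problems of length $L$ is $\Theta((\log L)^k)$, where $k=\lfloor\log_2(1/\mu)\rfloor$.** Every successful voter must nest $k$ forks, so independent sampling suffices exactly when $\mu>1/2$. For $k\ge1$, a tree fixed in advance needs $\Omega(L^k)$ rollouts, so **choosing branch points in hindsight saves exponentially many**. The lower bounds use large vocabularies. The upper bound is asymptotic in $L$, with very large constants.

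## 1 INTRODUCTION

Anonymous (2026) asks when it pays to continue one sampled prefix into several candidates. For coverage and single-level allocations, the answer compares the share $\rho$ of success variance that the prefix explains with the share $s$ of generation that it saves. Independent sampling is at least as good as all such allocations exactly when $\rho\ge s$. That criterion presumes a verifier. It also excludes nested trees and branch points chosen after a candidate is complete, although working methods use these (Hou et al., 2025; Al-Khalili et al., 2026).

Without a verifier, the standard procedure is to vote (Wang et al., 2023), and sharing can then change which answer wins. Suppose each of the first two tokens slips with probability $1/3$, nothing else goes wrong, and every slip leads to the same wrong answer. The right answer has probability $4/9$, so independent voting converges to the wrong one. Now vote among the continuations of each sampled first token, and then among the first tokens. Both votes have a two-thirds majority on sound prefixes, and the right answer wins. Yet $\rho(1)=2/5$ and $\rho(2)=1$, so $\rho\ge s$ at every position once $L\ge3$.

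That vote knew where to fork. In a long trace the risky positions are unknown and move from one candidate to the next, and forking everywhere costs exponentially many rollouts. We ask: **if a model is more likely right than wrong at every token, how many rollouts does it take to recover its error-free answer from final answers alone?**

Let $\mu$ bound from below the product of the per-token probabilities of staying sound, and let $k=\lfloor\log_2(1/\mu)\rfloor$. In the worst case over competent problems (Definition 1), with $\eta$ and $\mu$ fixed, we prove:

- **Each halving of $\mu$ costs one factor of $\log L$.** The optimal number of rollouts is $\Theta((\log L)^k)$. The lower bound covers adaptive voters that read the text and the token probabilities. The optimal voter only tests answers for equality (Theorem 1).
- **Sharing is necessary when $\mu\le1/2$.** No budget makes independent sampling succeed there, and no budget makes single-level sharing succeed when $\mu\le1/4$ (Theorem 2).
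- **Hindsight is exponentially more efficient than a preset tree.** For $k\ge1$, preset trees need between $\Omega(L^k)$ and $O((L\log L)^{2k})$ rollouts (Theorem 2).

Appendix A contains the remaining proofs, and Appendix B discusses earlier work.

## 2 Voting With a Competent Model

**Rollouts and voters.** A problem consists of a policy $\pi$ that generates candidates $Y$ of $L$ tokens from a finite vocabulary, and a map from candidates to answers. Shorter candidates are padded. A **rollout** takes the empty prefix or a prefix of an earlier candidate, completes it under $\pi$ with fresh randomness, and reports the candidate and its answer.

A **voter** makes rollouts and returns an answer. Its sampled tokens form a tree, and a **fork** is a sampled token with more than one sampled successor. The voter is **preset** if the shape of this tree is chosen before sampling.

**Definition 1** (competence). *Let $0<\eta<1/2$ and $0<\mu\le1$. A problem is $(\eta,\mu)$-competent with answer $a^*$ if there is a nonempty set $S$ of sound prefixes, closed under taking prefixes, such that:*

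1. *every complete candidate in $S$ has answer $a^*$;*
2. *from every incomplete $x\in S$, the next prefix lies in $S$ with probability $p(x)\ge1-\eta$;*
3. *$\prod_{t<L}p(y_{\le t})\ge\mu$ for every complete $y\in S$.*

Leaving $S$ is a **slip**. The answer $a^*$ is unique: since $\eta<1/2$, a prefix in two sound sets has a successor in both, and so the sets share a complete candidate. The definition covers both a few dangerous tokens and many slightly unreliable ones. It does not make greedy decoding correct, because the sound probability may be spread over many wordings.

**The competence martingale.** Put $U_t=0$ if $Y_{\le t}\notin S$, and otherwise

$$U_t=\frac{\mu}{\prod_{i<t}p(Y_{\le i})}. \tag{1}$$

Then $U$ is a martingale in $[0,1]$ with $U_0=\mu$. At each token it either drops to zero or moves up to $U_t/p(Y_{\le t})$, a value common to all sound successors. It ends at zero unless the answer is $a^*$. In particular, pass@1 is at least $\mu$.

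**The cost of voting.** A voter knows $\eta$, $\mu$ and $L$, but not $S$. It **succeeds with $N$ rollouts** if, on every $(\eta,\mu)$-competent problem of length $L$ over any finite vocabulary, it makes at most $N$ rollouts and returns $a^*$ with probability at least $2/3$. Throughout, $k=\lfloor\log_2(1/\mu)\rfloor$, asymptotics are in $L$, and constants may depend on $\eta$ and $\mu$.

**Theorem 1** (optimal voting). *For fixed $0<\eta<1/2$ and $0<\mu\le1$, the least number of rollouts with which a voter succeeds on $(\eta,\mu)$-competent problems is $\Theta((\log L)^k)$. The least number of generated tokens is $\Theta(L(\log L)^k)$.*

**Theorem 2** (restricted voters). *In the same setting, let $k\ge1$.*

*(a) A voter with fewer than $k$ forks on every path does not succeed with any number of rollouts.*

*(b) A successful preset voter needs $\Omega(L^k)$ rollouts, and some preset voter succeeds with $O((L\log L)^{2k})$.*

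## 3 What a Vote Must Pay

The hard problems contain $k$ blocks. Each prefix carries a hidden bit, the answer that it is heading to. Each block hides a short window of unlikely slips that together flip the bit with probability exactly one half. The bit leaving a block is therefore independent of the bit entering it, and only a fork inside the window reveals anything about the entering bit.

Finding the window takes about $\log L$ bits of information. Each must be read from a prefix at the end of the block, which means solving the same problem with one block fewer. The costs multiply to $(\log L)^k$. A preset tree cannot bisect, and pays about $L$ per block.

## 4 From Hindsight to Stopping Times

Bisection on a completed candidate is cheap, but the position it returns depends on later tokens. A risky passage may be detectable only on the candidates that leave it in a particular way. A vote over the prefixes that bisection finds is therefore biased. This section removes the bias.

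**Order.** Let $\ell=\log_2(2L)$. A $[0,1]$-valued function of stored prefixes and auxiliary data has **order $j$** if, for every $\delta>0$, it can be estimated within $\delta$, with failure probability at most $\delta$, using $O(\ell^j)$ rollouts. The constant may depend on $\delta$ and on the parameters of a construction, but not on $L$, the problem or the argument.

Order $j$ is preserved by continuous functions of finitely many arguments, and by expectations over samples that take $O(\ell^j)$ rollouts to draw. If every moment of a law on $[0,1]$ has order $j$, then so does any weakly continuous functional of that law, by the Stone–Weierstrass theorem.

**Lemma 1** (noisy bisection). *Let the positions $t_0\le t<t_1$, with $t_1-t_0\le L$, carry coins with arbitrary unknown biases $\theta_t$. With $O_\delta(\ell)$ tosses one can find $t\in[t_0,t_1]$ such that, with probability at least $1-\delta$,*

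$$\big(t=t_0\ \text{or}\ \theta_{t-1}\le3/4\big)\quad\text{and}\quad\big(t=t_1\ \text{or}\ \theta_t\ge1/4\big).$$

**Clocks.** A clock marks positions during generation without looking ahead. Its **state** at time $t$ is $z_t=(Y_{\le t},h_t)$, where the record $h_t$ lists the times and types of earlier rings. At $z_t$ the clock rings with type $i$ with probability $\phi_i(z_t)$. The total $\phi=\sum_i\phi_i$ equals one at $t=L$. The next token is drawn from $\pi$ whether or not the clock rings.

A **ring state** is a state together with the type that rang there. A **segment** starts at time zero or just after a ring, and includes the next ring. A clock has **order $j$** if two procedures each use $O(\ell^j)$ rollouts:

1. A *sampler* draws the ring decision at a given state.
2. A *locator* takes a record $h$ and a complete candidate $Y$. It returns nothing, or a pair $(t,i)$ with $t$ later than every ring in $h$. For a constant integer $n$ and all such $t$,

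$$\Pr\big(\text{locator returns }(t,i)\mid Y_{\le t}\big)=\phi_i(Y_{\le t},h)/n. \tag{2}$$

The probability in Equation (2) averages over the rest of $Y$. The locator may thus use hindsight, and it need not find the first ring.

**Lemma 2** (the next ring). *If a clock and a function $R$ of its ring states have order $j$, then so does $z\mapsto\mathbb E[R(\text{next ring})\mid z]$.*

The estimator repeatedly locates a position and branches from it. A signed combination of the results cancels the contribution of candidates on which the clock would already have rung.

## 5 Certificates Along Generation

Fix two distinct answers $a$ and $b$. We compute for each a number that approximately bounds $U_t$ from above if that answer is $a^*$. For a random variable $F$ in $[0,1]$, define

$$\mathcal H(F)=\max\{u\in[0,1]:\ u\le\mathbb E[F\,\mathbf 1\{F\ge u\}]\}. \tag{3}$$

We write $\mathcal H(F\mid z)$ for its value on the conditional law. At a stopping time $\tau\ge t$, the variable $U_\tau$ has conditional mean $U_t$ and is either zero or at least $U_t$. Hence

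$$\mathcal H(U_\tau\mid z_t)\ge U_t. \tag{4}$$

A **scheme** of order $j$ consists of a clock and two functions $R^a,R^b$ of its ring states, all of order $j$. Its **certificates** are

$$f^c(z)=\mathcal H\big(R^c(\text{next ring})\mid z\big),\qquad c\in\{a,b\}.$$

They have order $j$, by Lemma 2 and the weak continuity of $\mathcal H$ (Appendix A.4).

**Proposition 1** (refinement). *Fix $\eta<1/2$, $j\ge0$ and $0<\epsilon<1/2$. There are schemes of order $j$, indexed by $\nu=1,2,\dots$, with the following properties as $\nu\to\infty$, uniformly over lengths and problems.*

*(i) The number of rings is tight: $\lim_{D\to\infty}\limsup_\nu\Pr(\text{more than }D\text{ rings})=0$.*

*(ii) If the problem is $(\eta,\mu)$-competent with answer $c\in\{a,b\}$, then $\max_t\big(U_t-f^c(z_t)\big)_+\to0$ in probability.*

*(iii) $\limsup_\nu\Pr\big(\max_t f^a(z_t)f^b(z_t)>4^{-j-1}+\epsilon\big)\le\epsilon$.*

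At order zero the certificates are the conditional probabilities of the two answers, whose product is at most $1/4$. Each refinement adds rings where the previous certificates move. Between rings these certificates cap $U$, which limits the probability of a slip enough for a vote to correct it. The product falls by a factor of four, at the price of one bisection.

*Proof of the upper bound in Theorem 1.* Since $\mu>2^{-k-1}$, we can choose $\epsilon<\mu/2$ with $4^{-k-1}+\epsilon<(\mu-2\epsilon)^2$. Apply Proposition 1 with $j=k$ and a large fixed $\nu$.

The certificates at the empty prefix are deterministic. If $a^*\in\{a,b\}$, its certificate is at least $\mu-\epsilon$ by (ii), so the other is at most $\mu-2\epsilon$ by (iii). Estimating both within $\epsilon/3$ decides between $a$ and $b$ with $O(\ell^k)$ rollouts and any prescribed constant error.

A constant number of independent candidates includes $a^*$ with probability at least $5/6$. Compare their distinct answers in turn, keeping each winner, with total error at most $1/6$. Each rollout generates at most $L$ tokens. □

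## 6 Conclusion

For coverage, sharing trades variety against saved tokens. For voting with a competent model, it determines whether the right answer can be identified at all. **In the worst case, every halving of $\mu$ forces one more nested fork and multiplies the optimal budget by $\Theta(\log L)$.**

The theorem concerns slips, and offers nothing when a model prefers an unsound step. The parameter $\mu$ bounds every sound path and can be far below pass@1. We have not tested competence on real models, and the constants in our voter are far too large for practice. The exponent for preset trees remains open between $k$ and $2k$.

## A PROOFS

### A.1 The lower bounds in Theorems 1 and 2

For $k=0$, at least one complete rollout is needed. Let $k\ge1$.

*Step 1: the problems.* Put $w=\lceil1/\eta\rceil$. A candidate begins with $k$ blocks of $\lfloor L/(2k)\rfloor$ tokens, followed by padding. After its first token, each block contains

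$$m=\big\lfloor(\lfloor L/(2k)\rfloor-1)/w\big\rfloor=\Theta(L)$$

disjoint windows of $w$ consecutive tokens. Assume $m\ge4$.

Every prefix carries a hidden bit, which is $\xi\in\{0,1\}$ at the root. The first token of a block secretly selects one window uniformly. If no slip has yet occurred in that window, its $i$-th token slips with probability $1/(2w-i+1)\le\eta$, flipping the bit. No other token changes the bit, and the answer is the final bit.

A window is crossed without a slip with probability $\prod_{i=1}^w\frac{2w-i}{2w-i+1}=\frac12$. The prefixes without slips therefore show that the problem is $(\eta,2^{-k})$-competent with answer $\xi$, and $2^{-k}\ge\mu$.

To hide the transitions, make every token uniform on a vocabulary whose size $K$ is a multiple of $m(2w)!$. Independently at each prefix, assign tokens to hidden transitions uniformly at random in exactly the required proportions. For a fixed budget, as $K\to\infty$, repeated draws become negligible and sampling without replacement approaches independent sampling. The voter's view is then within $o(1)$ in total variation of one in which the hidden transitions are drawn independently and the text is independent noise. It suffices to treat that model.

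*Step 2: exposure.* A *unit* of level $j$ is a sampled first token of block $j$ together with its sampled descendants in the block. Its *exits* are its tokens at the end of the block. Its *input* is the bit of its parent, which is an exit of level $j-1$ or the root.

Two exits are *critical* if they share the first token of the selected window but not the last. In a set of exits with no critical pair, any two share all of the window or none of it. Their bits are equal within groups and independent and uniform across groups. Their law therefore does not depend on the input.

Declare every exit of level $k$ *exposed* when it is created. A unit *opens* when its exposed exits first contain a critical pair, and its parent is then exposed as well.

Fix the windows and the sampled tree. The law of the exposed bits is

$$\prod_{\text{units}}\Pr(\text{bits of the unit's exposed exits}\mid\text{its input}). \tag{5}$$

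To see this, sum out the unexposed bits from the deepest level upward. An unexposed exit has only unopened units directly below it, and their factors do not involve its bit.

The voter's view can therefore be generated lazily. Each unit has its own window and its own randomness. To expose an exit, first check whether this opens its unit, and if so expose the parent, unless it is exposed already. Then draw the exit's bit given the unit's earlier exposed bits and, if the unit is open, its input. By the chain rule, every transcript has probability (5).

This procedure reads $\xi$ only when the root is exposed. For uniform $\xi$, the voter is thus right with probability at most $\frac12+\frac12E_0$, where $E_0$ is the probability of exposing the root. Success requires $E_0\ge1/3$.

Exposing the root requires a path with a fork in each of the $k$ blocks. This proves Theorem 2(a).

*Step 3: counting.* Let $E_j$ be the expected number of exposed exits of level $j$. Then $E_k\le N$, and $E_{j-1}$ is at most the expected number of opened units of level $j$. Each newly exposed exit adds at most one branching point to the subtree spanned by its unit's exposed exits. It opens the unit only if that point lies in the selected window.

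For a preset voter, the exposed exits of level $j$ depend only on the tree and the windows of deeper levels. A unit with $e$ exposed exits thus opens with probability at most $e/m$. Hence $E_{j-1}\le E_j/m$, and $N\ge m^k/3$.

For a general voter, put $r=\lfloor\frac12\log_2m\rfloor$. In expectation, at most $E_j/r$ units of level $j$ have more than $r$ exposed exits. Now consider one unit, indexed by order of creation, and fix all randomness except its own. This determines whether it ever has an exposed exit.

Until the unit opens, it affects the run only through its exposed bits. Its first $i-1$ bits therefore determine its $i$-th exposed exit. Over all bit strings, its first $r$ exposures produce fewer than $2^r$ branching points. It thus opens within $r$ exposures with probability at most $2^r/m\le1/r$.

Summing over the units that have an exposed exit gives $E_{j-1}\le2E_j/r$, so

$$N\ge E_k\ge\tfrac13(r/2)^k.$$

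Every rollout that creates an exit of level $k$ generates at least $L/2$ tokens, which gives the token bound. □

### A.2 The preset voter in Theorem 2

Choose $1<\lambda<2$ with $\lambda^{-k-1}\le\mu$. Let $S_i^c$ contain the prefixes from which the remaining problem is $(\eta,\lambda^{-i})$-competent with answer $c$. We build preset tests $T_{i,l}$ that return $a$ on $S_i^a$ and $b$ on $S_l^b$, with any prescribed constant error.

If $i=0$, $l=0$ or $i=l=1$, the answer frequencies among a constant number of continuations separate the two sets.

Otherwise, continue the given prefix once. At each incomplete position, including the starting one, draw $O(\ell)$ fresh next tokens and run $T_{i-1,l}$ and $T_{i,l-1}$ on each. Flag the position $a$ if most of the former tests return $a$, and flag it $b$ if most of the latter return $b$. Flag the last position with its answer. Return the first flag, breaking ties arbitrarily.

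Suppose the prefix lies in $S_i^a$, and start $U$ there at $\lambda^{-i}$. By Hoeffding's inequality and a union bound, two things hold except with arbitrarily small constant probability:

- No sound position is flagged $b$, because its sound successors lie in $S_i^a$.
- Every sound position with $U_t/p(Y_{\le t})\ge\lambda^{1-i}$ is flagged $a$, because its sound successors lie in $S_{i-1}^a$.

Let $\tau$ be the first position that is unsound, is complete, or satisfies this last inequality. Then $U_\tau\le\lambda^{1-i}$ and $\mathbb EU_\tau=\lambda^{-i}$. The position $\tau$ is therefore sound with probability at least $1/\lambda>1/2$, and in that case the first flag is $a$. The argument for $b$ is symmetric, and repetition reduces the error.

Each level of recursion lowers $i+l$ by one and multiplies the cost by $O(L\ell)$. Hence $T_{k+1,k+1}$ costs $O((L\ell)^{2k})$. Its tree does not depend on $a$ or $b$, so the comparisons at the end of Section 5 can be run on a preset tree. □

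### A.3 The two lemmas

*Proof of Lemma 1.* Start from the interval with endpoints $t_0-1$ and $t_1$. Put

$$\alpha_i=\frac1{16(i+1)^2},\qquad \omega_i=2\sum_{l=0}^{i}\alpha_l<\frac14,\qquad \delta_i=\frac{2^{-i}\delta}{6}.$$

Call a left endpoint *$i$-correct* if its bias is at most $\frac12+\omega_i$, and a right endpoint if its bias is at least $\frac12-\omega_i$. We define a procedure $P_i$ that halves an interval $2^i$ times, idling once its length is one. Except with probability $\delta_i$, every output endpoint that it has moved will be $i$-correct.

The procedure $P_0$ estimates the bias of the midpoint within $\alpha_0$. It makes the midpoint the left endpoint if the estimate is below $1/2$, and the right endpoint otherwise.

For $i\ge1$, the procedure $P_i$ runs $P_{i-1}$ twice in succession. It then estimates the biases of the moved endpoints within $\alpha_i$, with failure probability $\delta_i/2$. It accepts if the estimates are on the proper sides of $1/2$ up to $\omega_{i-1}+\alpha_i$, and otherwise restarts from its input interval.

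An attempt is rejected with probability at most $3\delta_{i-1}\le1/2$, and wrongly accepted with probability at most $\delta_i/2$. This gives the guarantee. The worst-case expected costs satisfy

$$c_i\le\frac{2c_{i-1}+O_\delta(i^5)}{1-3\delta_{i-1}},$$

so $c_i=O_\delta(2^i)$. Take the least $i$ with $2^i\ge\ell$, abort after $2c_i/\delta$ tosses, and return the right endpoint. □

*Proof of Lemma 2.* Let $z$ have time $t_0$ and record $h$. Put $q_t=\phi(Y_{\le t},h)/n\le1/n$. Let $\bar R_t$ be the mean of $R$ over the ring types at $(Y_{\le t},h)$, weighted by their probabilities. Define the polynomial

$$\Psi(\zeta)=\mathbb E\Big[\sum_{t\ge t_0}\zeta q_t\bar R_t\prod_{t_0\le u<t}(1-\zeta q_u)\,\Big|\,z\Big]=\sum_{i\ge1}(-1)^{i-1}e_i\zeta^i,$$

where

$$e_i=\mathbb E\Big[\sum_{t_0\le t_1<\dots<t_i}q_{t_1}\cdots q_{t_i}\bar R_{t_i}\,\Big|\,z\Big].$$

The quantity we want is $\Psi(n)$.

*Coefficients.* Complete the prefix and run the locator to obtain $t_1$. Complete the prefix of length $t_1$ afresh and run the locator to obtain $t_2$. Continue for $i$ rounds, always with record $h$. Output $R$ at the last located ring state if every round returned a position and $t_0\le t_1<\dots<t_i$, and output zero otherwise.

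By Equation (2), given increasing positions and a given prefix of length $t_i$ occur with that prefix's probability under $\pi$ times $q_{t_1}\cdots q_{t_i}$. The output therefore has mean $e_i$. Thus $e_i\in[0,1]$, and $e_i$ has order $j$ for each fixed $i$.

*Continuation.* On the disc $|\zeta|<1/2$ we have $|\Psi|\le1$. On the sector $|\arg\zeta|<\pi/6$, $0<|\zeta|<3n/2$, the number $x=\zeta q_t$ satisfies

$$|1-x|^2\le1-\sqrt3\,|x|+|x|^2\le(1-|x|/10)^2.$$

Telescoping gives $|\Psi|\le10$ there.

The union $\Omega$ of the disc and the sector is star-shaped and depends only on $n$. Let $\chi$ map the unit disc conformally onto $\Omega$ with $\chi(0)=0$, and put $x_0=\chi^{-1}(n)$. The Taylor coefficients of $\Psi\circ\chi$ have modulus at most $10$. Its Taylor polynomial of degree $d$, evaluated at $x_0$, is therefore within $10|x_0|^{d+1}/(1-|x_0|)$ of $\Psi(n)$. That value is a linear combination of $e_1,\dots,e_d$ whose coefficients depend only on $n$ and $d$. Choose $d$ large and estimate each $e_i$ accurately enough. □

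### A.4 Proof of Proposition 1

**Two functionals.** For $C\ge1$, define

$$\mathcal M(F)=\max_{x\in[0,1]}x\,\big(2\Pr(F\ge x)-1\big)_+^{1/C}.$$

This maximum and the one in Equation (3) are attained, by upper semicontinuity. If $F'\ge F-\delta$ outside an event of probability $\delta$, then

$$\mathcal H(F')\ge\mathcal H(F)-2\delta,\qquad \mathcal M(F')\ge\mathcal M(F)-\delta-(2\delta)^{1/C}. \tag{6}$$

These follow by replacing a maximizer $u$ by $(u-2\delta)_+$, and a maximizer $x$ by $(x-\delta)_+$. By Skorokhod's representation, both functionals are therefore weakly continuous on the compact space of laws on $[0,1]$.

Suppose that $(1-\eta)^C\le1-2\eta$. Concavity then gives $2p-1\ge p^C$ on $[1-\eta,1]$. Taking $x=U_t/p(Y_{\le t})$ at a sound prefix shows that every incomplete ring state $r$ at time $t$ satisfies

$$\mathcal M(U_{t+1}\mid r)\ge U_t. \tag{7}$$

**Order zero.** Let the clock ring only at $L$, where the locator always points. Let $R^c$ indicate that the answer is $c$. Then $f^c$ is the conditional probability of answer $c$, and (i)–(iii) hold without error.

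**From order $j$ to order $j+1$.** Given $\epsilon$, put

$$\beta=4^{-j-2}+\epsilon,\qquad\beta_0=4^{-j-1}+2\epsilon,\qquad\gamma=2\sqrt{\beta/\beta_0}-1>0.$$

Choose $C\ge\max(1,1/\gamma)$ so that Equation (7) holds. Take the schemes of order $j$ for the tolerance $\epsilon_0=\epsilon\beta^C/2$, and call them *old*.

By compactness, there are $d$ and $\alpha>0$ such that laws whose first $d$ moments differ by at most $32\alpha$ have values of $\mathcal H$ within $\epsilon/4$. None of these constants depends on $\nu$.

Fix $\nu$, let $n$ be the old locator's constant, and put $J=\nu n$. Let $\mathbf R\in[0,1]^{2d}$ list the first $d$ powers of the old $R^a$ and $R^b$, and define

$$M(z)=\mathbb E[\mathbf R(\text{next old ring})\mid z].$$

Its coordinates have order $j$ by Lemma 2.

*Step 1: the new clock.* The new clock keeps all old rings and adds one new type, which the old clock ignores. Consider a new segment that starts at $t_0$ with old record $h$. For $t_0\le t<L$, the function

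$$\Delta_t=\mathbb E\big[\|M(Y_{\le t+1},h)-M(Y_{\le t_0},h)\|_\infty\mid Y_{\le t}\big]$$

has order $j$.

Define a *search* on a complete candidate as follows. Run the old locator. If it returns a position $t^*>t_0$, apply Lemma 1 with $t_1=t^*$ and $\delta=J^{-2}$. The coin at $t$ estimates $\Delta_t$ within $\alpha/2$ with probability at least $0.9$, and shows heads if the estimate is at least $2\alpha$. The search returns the resulting position $\hat t$ if $\hat t<t^*$, and returns nothing in all other cases. Except with probability $J^{-2}$, the bisection satisfies

$$\big(\hat t=t_0\ \text{or}\ \Delta_{\hat t-1}<3\alpha\big)\quad\text{and}\quad\big(\hat t=t^*\ \text{or}\ \Delta_{\hat t}>\alpha\big). \tag{8}$$

Let $q_t=\Pr(\text{search returns }t\mid Y_{\le t})$. If the old clock does not ring at $t$, the new type rings with probability $1-(1-q_t)^J$. To sample this decision, search $J$ fresh completions of $Y_{\le t}$ and check whether any returns $t$.

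The new locator has two cases.

- With probability $n/(n+J)$, run the old locator and discard positions before $t_0$.
- Otherwise run the search. If it returns $t$, draw $i$ uniformly from $\{0,\dots,J-1\}$. Return $t$ with the new type only if $i$ searches on fresh completions of $Y_{\le t}$ all miss $t$, and a sampled old decision at $t$ is not to ring.

Since $q\sum_{i<J}(1-q)^i=1-(1-q)^J$, Equation (2) holds with constant $n+J$. A search costs $O(\ell^{j+1})$ rollouts, so the new clock has order $j+1$.

*Step 2: the clock catches large moves.* Condition on the state at $t_0$. Let $\sigma$ be the next old ring time, and let $\tau\le\sigma$ be the end of the new segment. Let $\kappa$ be the first $t\ge t_0$ with $\Delta_t\ge4\alpha$, or infinity if there is none. With $B_t=\prod_{u=t_0}^t(1-q_u)^J$,

$$\Pr(\kappa<\tau)=\mathbb E[B_\kappa\mathbf 1\{\kappa<\sigma\}].$$

Let $X_t=\mathbb E[\mathbf R(\text{ring at }\sigma)\mid z_t]$, with $X_{L+1}$ the realized value. Let $\mathcal G_t$ contain $z_t$ and the ring decision at $t$. The process $\mathbb E[\|X_{t+1}-X_{t_0}\|_\infty\mid\mathcal G_t]$ is a submartingale in $[0,1]$, and it equals $\Delta_t$ for $t<\sigma$. By optional stopping, from a value of at least $4\alpha$ it never falls below $3\alpha$ with conditional probability at least $\alpha$.

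Let $G_t$ be the event that $\kappa<t$ and $\Delta_u\ge3\alpha$ for all $\kappa\le u<t$. The variable $B_\kappa\mathbf 1_{G_t}$ is determined by $Y_{\le t}$. On $G_{t^*}$, Equation (8) forces $\hat t\le\kappa$, and hence $B_\kappa\le B_{\hat t}$. Equation (2) for the old clock now gives

$$\begin{aligned}
\alpha\Pr(\kappa<\tau)&\le\mathbb E[B_\kappa\mathbf 1_{G_\sigma}]\le\sum_t\mathbb E\big[B_\kappa\mathbf 1_{G_t}\,\phi^{\rm old}(Y_{\le t},h)\big]\\
&=n\,\mathbb E[B_\kappa\mathbf 1_{G_{t^*}}]\le n\Big(J^{-2}+\mathbb E\sum_tq_tB_t\Big).
\end{aligned}$$

Because $B_{t-1}-B_t\ge Jq_tB_t$, the last sum is at most $1/J$. Therefore

$$\Pr(\kappa<\tau)\le\frac{2}{\alpha\nu}. \tag{9}$$

*Step 3: property (i).* Call a ring of the new type *false* if $\Delta_\tau\le\alpha$, and *true* otherwise. By Equation (8), a segment ends in a false ring with probability at most

$$J\,\mathbb E\sum_tq_t\mathbf 1\{\Delta_t\le\alpha\}\le1/J\le1/\nu.$$

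By Jensen's inequality,

$$\mathbb E\|X_{\tau+1}-X_{t_0}\|_2^2\ge\alpha^2\Pr(\text{the segment ends in a true ring}).$$

The new segments inside one old segment give consecutive increments of the same martingale $X$ in $[0,1]^{2d}$. By orthogonality, an old segment contains at most $2d/\alpha^2$ true rings in expectation. For $D>D_0$,

$$\Pr(\text{more than }D\text{ rings})\le\Pr(\text{more than }D_0\text{ old rings})+\frac{2dD_0}{\alpha^2(D-D_0)}+\frac D\nu.$$

This proves (i). Fix $D$, independent of $\nu$, for which the limit superior of the left side is at most $\epsilon_0$.

*Step 4: the new certificates.* Give a segment that starts at $t_0$ the *caps*

$$A^c=\min\big(1,\ f^c_{\rm old}(z_{t_0})+\epsilon/2\big).$$

Number the rings from one. At the ring state $r$ that ends the segment, at time $t$, define

$$R^c(r)=\begin{cases}\min(A^c,\mathbf 1\{\text{answer}=c\})&\text{if }t=L,\\ A^c&\text{if }t<L\text{ and the ring's number is at least }D,\\ \min\big(A^c,\mathcal M(f^c(z_{t+1})\mid r)\big)&\text{otherwise.}\end{cases}$$

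Together with $f^c(z)=\mathcal H(R^c(\text{next ring})\mid z)$, this is a recursion of depth at most $D$. By Lemma 2 and continuity, all these functions have order $j+1$.

*Step 5: property (ii).* Let the problem be competent with answer $c$. Call a state *valid* if $U\le f^c_{\rm old}+\epsilon/4$ there. Three events have probability $1-o(1)$:

- Every visited state is valid, by the old property (ii).
- At every time, $\Pr(z_{t+1}\text{ is invalid}\mid\mathcal G_t)\le1/4$. Stopping at the first violation shows that this fails with at most four times the probability of visiting an invalid state.
- In every segment $\kappa\ge\tau$, by Equation (9) and (i).

On these events, $U_\tau\le A^c$ at every ring. This is immediate if $\tau=t_0$ or $U_\tau=0$. Otherwise the prefix at $\tau-1$ is sound, the clock did not ring there, and $\Delta_{\tau-1}<4\alpha$. A successor of that state is sound with probability above $1/2$, and invalid with probability at most $1/4$. By Markov's inequality, its value of $M$ is more than $32\alpha$ from $M(z_{t_0})$ with probability at most $1/8$.

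Some successor is therefore sound, valid and within $32\alpha$. At that successor, $U\le f^c_{\rm old}(z_{t_0})+\epsilon/2$. All sound successors have the same value of $U$, so $U_\tau\le A^c$.

Let $Z_i$ be the maximum of $(U-R^c)_+$ over rings numbered at least $i$, or zero if there are none. We have shown that $Z_D\to0$ in probability, and that a ring at $L$ contributes zero with probability $1-o(1)$.

Suppose $Z_i\to0$ in probability, and fix $\delta>0$. By Doob's inequality, with probability $1-o(1)$ we have $\Pr(Z_i>\delta\mid z_t)\le\delta$ for all $t$. Equations (4) and (6) then give $f^c(z_t)\ge U_t-2\delta$ throughout all segments numbered at least $i$.

Apply this to the first state of segment $i$. Markov's inequality with Equations (6) and (7) shows that, at ring $i-1$, the quantity $\big(U_t-\mathcal M(f^c(z_{t+1})\mid r)\big)_+$ tends to zero in probability. With the bound on the caps, this gives $Z_{i-1}\to0$. After $D-1$ such steps, the case $i=1$ proves (ii).

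*Step 6: property (iii).* Call a run *bad* if it has more than $D$ rings, or if some segment has $A^aA^b>\beta_0$. An old product of at most $4^{-j-1}+\epsilon_0$ gives

$$A^aA^b\le4^{-j-1}+\epsilon_0+\epsilon+\epsilon^2/4\le\beta_0.$$

Hence $\limsup_\nu\Pr(\text{bad})\le2\epsilon_0=\epsilon\beta^C$.

Let $Q$ be the conditional probability of a bad run, given a state or a ring state. We show by backward induction on time that

$$R^aR^b>\beta\ \Rightarrow\ Q\ge(R^aR^b)^C,\qquad f^af^b>\beta\ \Rightarrow\ Q\ge(f^af^b)^C. \tag{10}$$

Consider a ring state. If it is complete, then $R^aR^b=0$. If it is incomplete and numbered at least $D$, then $Q=1$. Otherwise suppose $R^aR^b>\beta$. Let $x,x'$ attain the two maxima that define $\mathcal M$, with tail probabilities $p,p'>1/2$. The next state has $f^a\ge x$ and $f^b\ge x'$ with probability at least

$$p+p'-1\ge(2p-1)(2p'-1).$$

On that event $f^af^b\ge xx'>\beta$. By induction, $Q\ge(2p-1)(2p'-1)(xx')^C\ge(R^aR^b)^C$.

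Now consider a state with $u=f^a$, $v=f^b$ and $uv>\beta$. If $A^aA^b>\beta_0$, then $Q=1$. Otherwise

$$\frac u{A^a}+\frac v{A^b}\ge2\sqrt{\beta/\beta_0}=1+\gamma.$$

At the next ring, put $F=R^a\mathbf 1\{R^a\ge u\}$ and $F'=R^b\mathbf 1\{R^b\ge v\}$. Equation (3) gives $\mathbb EF\ge u$ and $\mathbb EF'\ge v$. Also $F\le A^a$ and $F'\le A^b$, so $u\le A^a$ and $v\le A^b$. The variable

$$W=\frac{F-u}{A^a}+\frac{F'-v}{A^b}$$

has nonnegative mean.

Let $\mathcal E=\{FF'>0\}$. Off $\mathcal E$ we have $W\le-\gamma$, so $\mathbb E[W\mathbf 1_{\mathcal E}]\ge\gamma\Pr(\mathcal E^c)$. On $\mathcal E$,

$$0\le W\le\Big(\frac Fu-1\Big)+\Big(\frac{F'}v-1\Big)\le\frac{FF'}{uv}-1.$$

Bernoulli's inequality and $C\gamma\ge1$ yield

$$\mathbb E\Big[\Big(\frac{FF'}{uv}\Big)^C\Big]\ge\Pr(\mathcal E)+C\gamma\Pr(\mathcal E^c)\ge1.$$

On $\mathcal E$ we have $R^aR^b\ge uv>\beta$. The claim for ring states therefore gives $Q\ge\mathbb E[(FF')^C]\ge(uv)^C$, which proves Equation (10).

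Finally, $Q(z_t)$ is a nonnegative martingale. Doob's inequality gives

$$\Pr\big(\max_tf^a(z_t)f^b(z_t)>\beta\big)\le\Pr(\text{bad})/\beta^C,$$

whose limit superior is at most $\epsilon$. □

## B Related Work

**Voting and shared prefixes.** Self-consistency selects the most frequent independent answer (Wang et al., 2023). Anonymous (2026) follows a success martingale along generation to price single-level sharing, and our certificates of order zero are its analogue for answers. Iwase et al. (2026) reweight votes by whether an answer reappears when its prefix is continued again. TreeRL and Fork-Think choose branch points from the uncertainty along a generated trace (Hou et al., 2025; Al-Khalili et al., 2026). We choose them from the answers, and determine the worst-case budget under a per-token assumption.

**Error correction by recursive majority.** Correcting errors through repeated votes goes back to von Neumann (1956). Evans et al. (2000) study recovery of a root bit from the leaves of a given noisy tree, and Moitra et al. (2016) use recursive majority against an adversary. Meyerson et al. (2025) vote at each step of a long language-model task, which requires intermediate outputs that can be compared. In our setting, intermediate outputs cannot be compared, and the voter must discover where to grow its tree.

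**Rewinding.** Azarmehr et al. (2026a) study identification of the initial state of a given partially observable Markov chain with rewinding, and prove a polynomial gap between adaptive and non-adaptive strategies. This is the closest model to ours. Our voter does not know the chain and must work on every competent problem. Azarmehr et al. (2026b) characterize optimal rewinding when states are observed and the target is recognizable.

**Tools.** Luo et al. (2024) bisect reasoning traces with rollouts, using the known correct answer. Lemma 1 is a variant of noisy binary search (Feige et al., 1994; Karp & Kleinberg, 2007), proved by checking and redoing at increasing scales as in Schulman (1992). The intensity $q_t$ is the discrete dual optional projection of a random time (Dellacherie & Meyer, 1982). Evaluating a function from a few Taylor coefficients after an analytic change of variable is also a standard device (Barvinok, 2016).
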